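# Treatment Effect Modification by Arbitrarily Many Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

A user's response to treatment may depend on a transient mood that is seen only through noisy behavior. Mood-specific effects are usually estimated by fitting a hidden Markov model (HMM) with a chosen number of states, and their interpretation rests on that number being right. We replace the state count by an assumption about time: the hidden state stays put from one day to the next with probability at least $\beta$. The state space may be infinite, the dynamics and emissions unknown, and the daily record a single bit. Under treatment-effect sufficiency, mood-specific effects are identified over this class if and only if $\beta>1/2$. Above the threshold, every non-affine polynomial moment of the mood, weighted by the effect, has minimax rate $n^{-(1-1/(2\beta))}$ up to logarithms. Explicit weights attain this rate without fitting a model, and the lower bound holds even for an analyst who knows the HMM and sees the infinite past. We also construct confidence intervals for class effects that are valid in finite samples over the whole model class. They shrink at the same rate whenever the number of moods happens to be finite, and with histories of polylogarithmic length their exponent cannot be improved.

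## 1 Introduction

The variable that best explains a treatment's effect is often one that nobody records. A viewer may be looking for something new, or a patient may be in a period of elevated risk. Such conditions come and go, and they show themselves only by changing the probabilities of observed actions.

Lan, Kallus and Chou (2026) estimate effects within such states. They fit a $K$-state HMM to pre-treatment histories and unmix the experimental effect using the state posteriors. Their intervals have root-$n$ length when the HMM is correctly specified and the posterior Gram matrix is nonsingular. They list a correct $K$ among their main limitations, and show that with a wrong $K$ the estimand is a combination of the true effects whose weights can be negative. In their application $K=5$ is chosen at an elbow of a held-out likelihood that is still increasing.

What can an experiment reveal about moods if their number is unknown, and possibly infinite? Model selection does not settle this. Splitting one state can reverse the sign of a mood's effect without changing the distribution of the data (Theorem 3.3(b)). Some assumption must distinguish a change of mood from noise.

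We show that it is enough to assume that states last. If each is kept with probability at least $\beta$, the difficulty of the problem is governed by

$$\gamma=1-\frac1{2\beta}.$$

The paper makes three contributions.

- **Identification.** Mood-specific effects are identified over all such HMMs exactly when $\beta>1/2$. No state count, emission rank condition, posterior rank condition or ergodicity is needed. The argument also covers observational treatment confounded by the mood.
- **Optimal estimation.** The minimax rate for non-affine polynomial moments is $n^{-\gamma}$ up to logarithms, and knowing the HMM does not improve it in the worst case. For the entire effect measure, the rate is $1/\log n$.
- **Inference without a state count.** One confidence procedure is valid for all these models and all classes of moods at once. It has length $n^{-\gamma+o(1)}$ when there are finitely many moods. With histories of length $n^{o(1)}$, this exponent is optimal, and root-$n$ length is impossible at every regular finite HMM with heterogeneous effects.

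## 2 Related Works

**Treatment Effects for Latent Classes.** Bolck, Croon and Hagenaars (2004) and Vermunt (2010) correct misclassification using a fitted class model. Kurbucz (2026) starts from calibrated class probabilities. Proxy and mixture methods use rank or completeness conditions (Miao et al., 2018; Mazaheri et al., 2025; Saha et al., 2026). We use no class probabilities, and a single record need not distinguish the states.

**Identification of HMMs.** Allman et al. (2009) and Gassiat et al. (2016) identify HMMs with a given finite number of states. The closest identification result is that of Alexandrovich, Holzmann and Leister (2016). They identify the parameters and the order among finite ergodic HMMs with full-rank transitions and distinct emissions. Results for general state spaces assume additive noise (Gassiat et al., 2020) or injective measurement operators (Hu and Shum, 2012). Neither condition covers binary records from a continuum of states.

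**Rates for Latent Recovery.** Existing guarantees depend on the number of states and on singular values or separation (Hsu et al., 2012; De Castro et al., 2016; Abraham et al., 2023). Pham et al. (2026) obtain sharp separation exponents for Gaussian HMMs, including fits with a bounded number of excess states. Our bounds are uniform over all state spaces. Donoho (1988) showed that data cannot give an upper confidence bound for the number of mixture components.

**Extrapolation and Moment Methods.** Separating noise from change by comparing lagged correlations goes back at least to Heise (1969). Our filters are a form of the discrete Laguerre filters (Wahlberg, 1991). Our lower bounds borrow the use of analytic functions between tangent circles from population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). Passing from moments to measures by polynomial approximation and interpolation is standard for static mixtures (Tian et al., 2017; Wu and Yang, 2020). So is optimizing a functional over a confidence set of mixing laws (Ignatiadis and Wager, 2022).

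## 3 Identification of Mood-Specific Treatment Effects

We observe $n$ i.i.d. units and suppress the unit index. Days are counted backward, with day $0$ the last before assignment. The states $Z_0,Z_1,\ldots$ form a stationary Markov chain on a standard Borel space, with invariant law $\pi$ and kernel $P$. Given the chain, the records $O_t\in[0,1]^d$ are independent, and the law of $O_t$ depends only on $Z_t$. Categorical records are coded by indicators. The observed history is $H=(O_0,\ldots,O_T)$, where $T\le\infty$.

The *mood* on day $t$ is

$$X_t=x(Z_t)=\mathbb E[O_t\mid Z_t].$$

For categorical records it is that day's vector of action probabilities. Different states may share a mood.

Potential outcomes $Y(0),Y(1)$ lie in $[0,1]$, and $\Delta=Y(1)-Y(0)$. Treatment $A$ is Bernoulli with known probability $e\in(0,1)$, independently of all these variables. We observe $(H,A,Y)$ with $Y=Y(A)$. For a Borel class of moods $B\subseteq[0,1]^d$, define

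$$\mu(B)=\mathbb P(X_0\in B),\qquad \nu(B)=\mathbb E[\Delta\,\mathbf 1\{X_0\in B\}],\qquad \theta_B=\frac{\nu(B)}{\mu(B)}.$$

When $\mu(B)>0$, $\theta_B$ is the average effect among units whose current mood is in $B$. In a finite HMM with distinct moods, isolating one mood gives the state effect of Lan et al. We write $\nu(g)=\int g\,d\nu$, and likewise for $\mu$.

**Assumption 3.1 (Treatment-effect sufficiency).** $\mathbb E[\Delta\mid Z_0,O_0,O_1,\ldots]=\tau(Z_0)$ for some function $\tau$.

**Assumption 3.2 (Persistence).** $P(z,\{z\})\ge\beta$ for every state $z$.

Let $\mathcal M_\beta$ be the class of all models satisfying both assumptions. Under stationarity, staying probabilities are the same in either direction of time.

Sufficiency is needed only for *some* persistent state, however rich. The state may include permanent traits and the ordered list of earlier moods, and the effect may depend on all of these.

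Let $V=(A-e)Y/\{e(1-e)\}$. Then $|V|\le\bar v:=1/\min(e,1-e)$, and $\mathbb E[Vf(H)]=\mathbb E[\tau(Z_0)f(H)]$ for bounded $f$. Fix a monomial $g(x)=x_{i_0}x_{i_1}\cdots x_{i_r}$. For lags $\ell=(\ell_1,\ldots,\ell_r)$, all at least one, put

$$O_g(\ell)=O_{0,i_0}\,O_{\ell_1,i_1}\cdots O_{\ell_1+\cdots+\ell_r,\,i_r}.$$

Let $D_i$ be multiplication by the $i$th coordinate of $x(z)$ on $L^2(\pi)$. Conditioning on the chain gives

$$\mathbb E[V O_g(\ell)]=\langle\tau,\;D_{i_0}P^{\ell_1}D_{i_1}\cdots P^{\ell_r}D_{i_r}1\rangle.\tag{1}$$

The same identity holds with $V$ and $\tau$ replaced by $1$. At $\ell=0$ the right side is $\nu(g)$. That value is not directly observable, because it corresponds to several independent records from the same day. The problem is to extrapolate (1) to lag zero.

**Theorem 3.3 (Persistence threshold).** *Let $T=\infty$.*

*(a) If $\beta>1/2$, the law of $(H,A,Y)$ determines $(\mu,\nu)$ within $\mathcal M_\beta$. This remains true in the larger class of models satisfying Assumption 3.1 in which $P$ is injective on $L^2(\pi)$ and $\|2P-I\|\le1$.*

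*(b) If $0<\beta\le1/2$, then $\mathcal M_\beta$ contains two models with the same law of $(H,A,Y)$ and opposite signs of $\theta_B$ for some $B$.*

The proof is in Appendix A. By the spectral theorem, the larger class in (a) includes daily samples from every strongly continuous reversible Markov semigroup. It therefore covers moods driven by reversible diffusions.

**Comparison with Prior Work.** Persistence above $1/2$ makes a finite transition matrix invertible. Within finite ergodic models with distinct emissions, identification of $\mu$ thus follows from Alexandrovich et al. (2016). The state splitting in (b) also appears in their Example 1. Part (a) removes the restrictions on the state space. Our main results, in Section 4, determine how stable this identification is when nothing else about the model is known.

**Observational Treatment.** Lan et al. ask what can be done when the latent state confounds treatment. Replace randomization and Assumption 3.1 by

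$$(A,Y)\perp H\mid Z_0,\qquad Y(a)\perp A\mid X_0,\qquad 0<\mathbb P(A=1\mid X_0)<1.$$

For each $W\in\{A,\,AY,\,1-A,\,(1-A)Y\}$, identity (1) holds with $V=W$ and $\tau=\mathbb E[W\mid Z_0]$. The proof of (a) then identifies $\nu_W(B)=\mathbb E[W\mathbf 1\{X_0\in B\}]$. Hence, for $\beta>1/2$,

$$\mathbb E[\Delta\mid X_0=x]=\frac{d\nu_{AY}}{d\nu_A}(x)-\frac{d\nu_{(1-A)Y}}{d\nu_{1-A}}(x)$$

is identified, as is the overall average effect. The rest of the paper concerns randomized treatment.

## 4 Estimation

Throughout this section, $\beta\in(1/2,1)$ is a known lower bound on persistence, and $\kappa=(2\beta-1)/(1-\beta)$. Sample means are written $\mathbb E_n$.

### 4.1 The Lag-Extrapolation Estimator

We need combinations of positive powers of $P$ that approximate the identity and have small coefficients. For $\lambda\in[1/3,1)$, define

$$\psi(z)=\frac{1-z}{1-\lambda^2z},\qquad u_j(z)=\{1-\psi(z)\}\psi(z)^j=\sum_{l\ge1}c_{jl}z^l,\qquad j\ge0.$$

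The filter $u_0$ is an exponentially weighted average of earlier days. Each later filter corrects part of the error left by its predecessors.

Write $|j|$ and $|\ell|$ for coordinate sums. For a monomial $g$ of degree $r+1$ and an integer $m\ge0$, set

$$w_g(H)=\sum_{j\in\mathbb N_0^r,\ |j|\le m}\ \ \sum_{|\ell|\le T}\ c_{j_1\ell_1}\cdots c_{j_r\ell_r}\,O_g(\ell).$$

For $g=1$, take $w_g=1$ and $r=0$. The estimators are

$$\widehat\nu(g)=\mathbb E_n[Vw_g(H)],\qquad \widehat\mu(g)=\mathbb E_n[w_g(H)],$$

extended linearly to polynomials. They contain no fitted quantities.

**Lemma 4.1 (Size and bias).** *Let $q=\{1+\kappa(1-\lambda^2)/2\}^{-1}$. For each monomial,*

$$|w_g|\le W_g:=\binom{m+r}{r}\lambda^{-m}.$$

*In every model in $\mathcal M_\beta$, both estimators have absolute bias at most*

$$b_g:=\sum_{j\in\mathbb N_0^r,\ |j|>m}q^{|j|}+2^rW_g\lambda^{T/2}.$$

Our main tuning is

$$\lambda=\exp(-1/\log n),\qquad m=\Big\lceil\frac{1-\beta}{2\beta}(\log n)^2\Big\rceil.\tag{2}$$

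**Theorem 4.2 (Minimax rate).** *Let $g$ be a polynomial of degree $k\ge2$, and use (2). There are $c,C>0$, depending only on $g,\beta,e$, such that for all large $n$ and all $(\log n)^2\le T\le\infty$,*

$$\frac{c\,n^{-\gamma}}{(\log n)^{6}}\ \le\ \inf_{\widetilde\nu}\sup_{\mathcal M_\beta}\mathbb E|\widetilde\nu-\nu(g)|\ \le\ \sup_{\mathcal M_\beta}\mathbb E|\widehat\nu(g)-\nu(g)|\ \le\ C\,n^{-\gamma}(\log n)^{2k-2}.$$

*The lower bound holds even if the estimator is given the state space, $\pi$, $P$ and the emission laws.*

Appendix B proves the lemma and the upper bound. Appendix D proves the lower bound.

These moments are the inputs to any polynomial regression of the effect on the mood. Affine moments need only $O_0$ and have the root-$n$ rate. The full loss in the exponent is incurred at degree two, and higher degrees cost only logarithms. The exponent tends to $0$ at the identification threshold and to $1/2$ as states become permanent. At $\beta=0.76$, the staying probability in the simulations of Lan et al., it is about $0.34$.

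### 4.2 Inference Without a State Count

Fix $\alpha\in(0,1/3)$. List the monomials of degree at most $\log n$ as $g_1=1,g_2,\ldots$, in order of degree. Set

$$\varepsilon_i=b_{g_i}+\bar v\,W_{g_i}\sqrt{\frac{2\log(8i^2/\alpha)}{n}}.$$

For each $i$, use either (2) or

$$\lambda=1/2,\qquad m=\lfloor(\log_2n)/8\rfloor,\tag{3}$$

whichever gives the smaller $\varepsilon_i$. This choice does not involve the data.

Let $\mathcal C$ contain all pairs of a probability measure $\mu'$ and a signed measure $\nu'$ on $[0,1]^d$ such that $|\nu'|\le\mu'$ and

$$|\mu'(g_i)-\widehat\mu(g_i)|\le\varepsilon_i,\qquad |\nu'(g_i)-\widehat\nu(g_i)|\le\varepsilon_i\qquad\text{for all }i.$$

Let $I_B$ be the smallest closed interval containing $\nu'(B)/\mu'(B)$ for all these pairs with $\mu'(B)>0$. Write $\|\nu\|_{\rm BL}$ for the supremum of $|\nu(f)|$ over $1$-Lipschitz functions bounded by one.

**Theorem 4.3 (Uniform coverage and adaptive length).** *Let $n\ge5$ and $T\ge(\log n)^2$. In every model in $\mathcal M_\beta$, the following hold together with probability at least $1-\alpha$.*

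*(a) $\theta_B\in I_B$ for every $B$ with $\mu(B)>0$.*

*(b) If $\mu$ is supported on $K$ points, none on the boundary of $B$, and $\mu(B)>0$, then*

$$|I_B|\le C\,n^{-\gamma}(\log n)^{4K-2}.$$

*Here $C$ depends only on $\alpha,\beta,e,d$, the $K$ points, their distance to the boundary, and $\mu(B)$.*

*(c) Whatever $\mu$ is, every $(\mu',\nu')\in\mathcal C$ satisfies $\|\mu'-\mu\|_{\rm BL}+\|\nu'-\nu\|_{\rm BL}\le C/\log n$, where $C$ depends only on $\alpha,\beta,e,d$.*

*The rate in (c) is optimal: every estimator of $\nu$ has error at least $c/\log n$ with probability at least $c$ at some model in $\mathcal M_\beta$, even if the HMM is known and $T=\infty$.*

The proof is in Appendices C and D. The procedure does not use $K$. Coverage is simultaneous, so $B$ may be chosen from the data. An analyst can fit five states, assign each possible mood to the nearest fitted one, and report valid intervals for those five classes whether or not five is the right number.

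### 4.3 The Cost at a Finite HMM

One might hope that valid intervals return to root-$n$ length when the truth is a small, well-behaved HMM. Call a model *regular* if:

- it has finitely many states, with distinct moods;
- all transitions are positive, and every $P_{ss}$ exceeds $\beta$;
- the emission laws have a common finite support;
- given $Z_0$, the pair $(Y(0),Y(1))$ is independent of the chain and the records, and its conditional laws have a common finite support.

**Theorem 4.4 (Local lower bound).** *Fix a regular model $M$ whose state effects are not all equal. Let $B$ contain the mood of state $s$, with no other mood in its closure. Put*

$$\gamma_s=1-\frac{P_{ss}}{2\beta}<\frac12.$$

*There is $c>0$ with the following property for all finite $n,T\ge1$. If an interval $I$ covers $\theta_B$ with probability at least $1-\alpha$ at every finite-state model in $\mathcal M_\beta$ with $\mu(B)>0$, then*

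$$\mathbb P_M\{|I|\ge c\,(nT^2)^{-\gamma_s}\}\ge1-3\alpha.$$

For $T=n^{o(1)}$, this excludes root-$n$ length at every such model. Moreover, $\gamma_s\downarrow\gamma$ as $P_{ss}\uparrow1$. No valid procedure can therefore satisfy Theorem 4.3(b) with a larger exponent, even for $K=2$.

The alternative built in Appendix D has the same number of moods as $M$. The bound thus survives knowing that number, as long as several hidden states may share a mood.

## 5 Discussion and Limitations

A lower bound on how long states last can replace a specified finite HMM. It gives identification above one half, estimators that require no model fitting, and intervals whose validity does not depend on model selection.

**Limitations and Assumptions.** Sufficiency is still required, although for a much richer state. Persistence cannot be confirmed from data, since state splitting lowers it without changing the observed law. It is best reported as a sensitivity parameter. Our model excludes calendar effects and feedback from past records, both of which appear in the applied model of Lan et al. The results are theoretical, and we have not evaluated the intervals numerically. The constants and logarithmic factors in Theorem 4.3(b) may be large.

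**Computational Considerations.** Both $\psi$ and $1-\psi$ are first-order recursive filters. Recursing over the factors of $g$ and over $|j|$ computes a weight in $O(rmT)$ operations per unit. The endpoints of $I_B$ solve linear-fractional programs over measures with finitely many moment constraints.

**Future Work.** The logarithmic gap in Theorem 4.2 remains open. At a fixed regular HMM, our results place the best interval exponent between $\gamma$ and $\gamma_s$ without determining it. Rates for the observational setting are also open.

## References

Abraham, K., Gassiat, E. and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory* 69.

Alexandrovich, G., Holzmann, H. and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.

Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

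Bolck, A., Croon, M. and Hagenaars, J. (2004). Estimating latent structure models with categorical variables. *Political Analysis* 12.

De Castro, Y., Gassiat, E. and Lacour, C. (2016). Minimax adaptive estimation of nonparametric hidden Markov models. *JMLR* 17.

Donoho, D. (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16.

Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing* 26.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR* 21.

Heise, D. (1969). Separating reliability and stability in test-retest correlation. *American Sociological Review* 34.

Hsu, D., Kakade, S. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences* 78.

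Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *JASA* 117.

Kurbucz, M. (2026). Identification of latent group effects under conditional calibration. arXiv:2604.08798.

Lan, H., Kallus, N. and Chou, W. (2026). Treatment effect modification by latent classes. arXiv:2610.10851.

Mazaheri, B., Squires, C. and Uhler, C. (2025). Synthetic potential outcomes and causal mixture identifiability. *AISTATS*.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Pham, T., Le, D., Rinaldo, A. and Ho, N. (2026). The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.

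Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vermunt, J. (2010). Latent class modeling with covariates: two improved three-step approaches. *Political Analysis* 18.

Wahlberg, B. (1991). System identification using Laguerre models. *IEEE Transactions on Automatic Control* 36.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

## Appendix A. The persistence threshold

Under Assumption 3.2,

$$P=\beta I+(1-\beta)R,\tag{4}$$

where $R$ is a Markov kernel preserving $\pi$. Hence $\|R\|\le1$ on $L^2(\pi)$.

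**Proof of Theorem 3.3(a).** For $\beta>1/2$, (4) gives $\|2P-I\|\le1$ and $\|I-P\|<1$. It therefore suffices to treat the larger class. We use the standard convergence argument for averaged contractions.

Put $U=I-2P$. The parallelogram identity gives

$$\|(I-P)f\|^2+\|Pf\|^2=\tfrac12(\|f\|^2+\|Uf\|^2)\le\|f\|^2.$$

Thus $\|I-P\|\le1$, and telescoping gives $\sum_m\|(I-P)^mPf\|^2\le\|f\|^2$. So $(I-P)^m\to0$ on the range of $P$.

This range is dense. Indeed, $P^*f=0$ implies $U^*f=f$. Since $U$ is a contraction, this implies $Uf=f$, so $Pf=0$ and $f=0$. Consequently,

$$\sum_{l=1}^m(-1)^{l-1}\binom mlP^l=I-(I-P)^m$$

converges strongly to $I$ and has norm at most $2$. Products of uniformly bounded, strongly convergent operators converge strongly. By (1),

$$\nu(g)=\lim_{m\to\infty}\ \sum_{\ell\in\{1,\ldots,m\}^r}\Big\{\prod_{a=1}^r(-1)^{\ell_a-1}\binom m{\ell_a}\Big\}\,\mathbb E[VO_g(\ell)].$$

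Also $\nu(1)=\mathbb EV$. The same formulas with $V=1$ give the moments of $\mu$. Moments determine finite signed measures on a cube. ∎

**Proof of Theorem 3.3(b).** Use one binary record coordinate, and set any others to zero. Take two equally prevalent states, each with staying probability $2\beta$. Give them moods $1/2$ and $3/4$, and constant effects $-1$ and $1/4$. For $B=\{x>2/3\}$ we have $\theta_B=1/4$.

Now split the first state by an independent fair coin tossed each day. Give its halves moods $1/4$ and $3/4$, and keep their potential outcomes. Averaging over the coins recovers the original observed law. The staying probabilities are $\beta,\beta,2\beta$, and

$$\theta_B=\frac{\frac12\cdot\frac14-\frac14}{\frac34}=-\frac16.\qquad∎$$

## Appendix B. Bias and variance of the weights

**Proof of Lemma 4.1.**

*Coefficients.* For $|\zeta|=1$,

$$\psi(\zeta/\lambda)=\frac1\lambda\,\frac{\lambda-\zeta}{1-\lambda\zeta},\qquad 1-\psi(\zeta/\lambda)=\frac{(1-\lambda^2)\zeta}{\lambda(1-\lambda\zeta)}.$$

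The first expression has modulus $1/\lambda$. The second has mean square $(1-\lambda^2)/\lambda^2$ on the circle. Parseval's identity gives

$$\sum_{l\ge1} c_{jl}^2\lambda^{-2l}=(1-\lambda^2)\lambda^{-2j-2}.$$

By Cauchy–Schwarz,

$$\sum_l|c_{jl}|\le\lambda^{-j},\qquad \sum_l|c_{jl}|\lambda^{-l/2}\le\lambda^{-j}\sqrt{\frac{1+\lambda}{\lambda}}\le2\lambda^{-j}.\tag{5}$$

There are $\binom{m+r}r$ indices with $|j|\le m$, so $|w_g|\le W_g$. By the second bound in (5), removing the restriction $|\ell|\le T$ changes $w_g$ by at most $2^rW_g\lambda^{T/2}$. Since $|\tau|\le1$, it changes either estimator's mean by at most the same amount.

*Contraction.* For $f\in L^2(\pi)$, put $h=(I-P)f$. By (4), $Rf=f-h/(1-\beta)$. Expanding $\|Rf\|^2\le\|f\|^2$ gives

$$\langle f,h\rangle\ge\frac{\|h\|^2}{2(1-\beta)}.$$

Since $(I-\lambda^2P)f=\lambda^2h+(1-\lambda^2)f$,

$$\langle(I-\lambda^2P)f,h\rangle\ge\Big\{\lambda^2+\frac{1-\lambda^2}{2(1-\beta)}\Big\}\|h\|^2=\frac{\|h\|^2}{q}.$$

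Therefore $\|h\|\le q\|(I-\lambda^2P)f\|$, that is, $\|\psi(P)\|\le q<1$. The operator $I-\psi(P)$ is a convex combination of powers of $P$, so its norm is at most one. It follows that

$$\|u_j(P)\|\le q^j,\qquad \sum_{j\ge0}u_j(P)=I.$$

*Bias.* Insert this sum in each of the $r$ gaps of $\nu(g)=\langle\tau,D_{i_0}\cdots D_{i_r}1\rangle$:

$$\nu(g)=\sum_{j\in\mathbb N_0^r}\langle\tau,\;D_{i_0}u_{j_1}(P)D_{i_1}\cdots u_{j_r}(P)D_{i_r}1\rangle.$$

Each term has modulus at most $q^{|j|}$. By (1), the terms with $|j|\le m$ sum to the estimator's mean when lags are unrestricted. This proves the bias bound. For $\mu$, take $\tau=1$. ∎

**Proof of the upper bound in Theorem 4.2.** By linearity, consider a monomial with $r\le k-1$. Under (2), $\lambda^{-m}\le Cn^{(1-\beta)/(2\beta)}=Cn^{1/2-\gamma}$. Hence

$$W_g/\sqrt n\le Cn^{-\gamma}(\log n)^{2r}.$$

Also $\log(1/q)=\kappa/\log n+O((\log n)^{-2})$ and $\kappa(1-\beta)/(2\beta)=\gamma$. Thus $q^m\le Cn^{-\gamma}$. For $r\ge1$,

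$$\sum_{|j|>m}q^{|j|}\le Cq^m\sum_{i\ge1}(m+i)^{r-1}q^i\le Cn^{-\gamma}(\log n)^{2r-1},$$

and for $r=0$ the sum is empty. Finally, $T\ge(\log n)^2$ gives $\lambda^{T/2}\le n^{-1/2}$. Together these give

$$b_g+W_g/\sqrt n\le Cn^{-\gamma}(\log n)^{2r}.\tag{6}$$

The estimator's standard deviation is at most $\bar vW_g/\sqrt n$. ∎

## Appendix C. Coverage and length

**Proof of Theorem 4.3(a).** By Lemma 4.1 and Hoeffding's inequality, the true pair violates each of the two constraints for $g_i$ with probability at most $\alpha/(4i^2)$. These probabilities sum to less than $\alpha$. Also $|\nu|\le\mu$. Hence $(\mu,\nu)\in\mathcal C$ with probability at least $1-\alpha$, which gives (a). ∎

We work on this event from now on. Every $(\mu',\nu')\in\mathcal C$ then matches the true moments of $g_i$ to within $2\varepsilon_i$. Constants may be enlarged to cover small $n$.

**Proof of (b).** Let $y_1,\ldots,y_K$ be the support points. Define

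$$p(x)=\prod_s|x-y_s|^2,\qquad L_s(x)=\prod_{v\ne s}\frac{|x-y_v|^2}{|y_s-y_v|^2},$$

$$h(x)=\sum_{s:\,y_s\in B}L_s(x)\{1-\nabla L_s(y_s)^\top(x-y_s)\}.$$

Both $p$ and $h$ have degree at most $2K$. At each support point, $h=\mathbf 1_B$ and $\nabla h=0$. The indicator is constant near each such point, and $p$ is bounded below away from them. Hence

$$|\mathbf 1_B-h|\le Cp\quad\text{on }[0,1]^d.$$

Write $\epsilon_n=n^{-\gamma}(\log n)^{4K-2}$. Since $\mu(p)=0$, (6) gives $\mu'(p)\le C\epsilon_n$. Since $\nu(B)=\nu(h)$ and $|\nu'|\le\mu'$,

$$|\nu'(B)-\nu(B)|\le C\mu'(p)+|\nu'(h)-\nu(h)|\le C\epsilon_n.$$

The same bound holds for $|\mu'(B)-\mu(B)|$. Finally, $|\nu'(B)|\le\mu'(B)$ implies

$$\Big|\frac{\nu'(B)}{\mu'(B)}-\theta_B\Big|\le\frac{|\nu'(B)-\nu(B)|+|\mu'(B)-\mu(B)|}{\mu(B)}.\qquad∎$$

**Proof of (c).** Let $f$ be $1$-Lipschitz and bounded by one. Jackson's theorem, applied in each coordinate, gives a polynomial of degree at most $k$ in each variable within $C/k$ of $f$.

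This polynomial is bounded, so its $(k+1)^d$ coefficients in the tensor basis of shifted Chebyshev polynomials are bounded. The absolute monomial coefficients of each basis element sum to at most $6^{dk}$. Those of the approximating polynomial therefore sum to at most $C^k$.

Under (3), we have $W_g\le2^{2m+r}\le2^rn^{1/4}$ and $\lambda^{T/2}\le n^{-1/2}$. Also,

$$\sum_{|j|>m}q^{|j|}\le q^{m/2}(1-\sqrt q)^{-r},$$

where $q<1$ now depends only on $\beta$. If $dk\le\log n$, each monomial involved thus has $\varepsilon_i\le C^kn^{-c}$. Consequently,

$$|\mu'(f)-\mu(f)|+|\nu'(f)-\nu(f)|\le C/k+C^kn^{-c}.$$

Take $k=\lfloor c'\log n\rfloor$ with $c'$ sufficiently small. ∎

## Appendix D. Lower bounds

### D.1 Imitating fast decay with persistent states

The following lemma drives both polynomial lower bounds. It shows that a signed combination of slowly decaying sequences can imitate a rapidly decaying one.

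**Lemma D.1.** *Let $1/2<\beta<p<1$, $0\le u\le\beta-1/2$ and $0<\eta\le1/8$. Put $\kappa_p=(2\beta-p)/(p-\beta)$. There are real numbers $a_0=1,a_1,\ldots$ with $(\sum_ja_j^2)^{1/2}\le C_\beta\,\eta^{-\kappa_p}$ such that*

$$\bar a(l):=\sum_{j=0}^l\binom lj\beta^{l-j}(p-\beta)^ja_j\quad\text{satisfies}\quad|\bar a(l)-u^l|\le6\eta\,p^l\quad\text{for all }l\ge0.$$

**Proof.** Let $\Gamma$ be the circle $|z-\beta|=p-\beta$. It is internally tangent to $|z|=p$ at $p$. The point $u$ lies in the crescent between them. Its distance to $\Gamma$ is at least $\beta-1/2$, and its distance to the outer circle is at least $1/2$. Define

$$F(z)=\exp\Big[\log(1/\eta)\Big\{\frac{p+z}{p-z}-\frac{p+u}{p-u}\Big\}\Big].$$

The real part of $(p+z)/(p-z)$ is $(p^2-|z|^2)/|p-z|^2$. It equals $0$ on the outer circle and $\beta/(p-\beta)=1+\kappa_p$ on $\Gamma$, and lies between these values in the crescent. Since $(p+u)/(p-u)\ge1$, we have $|F|\le\eta$ on the outer circle, and $|F|\le\eta^{-\kappa_p}$ on $\Gamma$ and in the crescent. Also $F(u)=1$.

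Cauchy's formula gives

$$u^l=\frac1{2\pi i}\Big(\oint_{|z|=p}-\oint_\Gamma\Big)\frac{z^lF(z)}{z-u}\,dz.$$

To justify it at the tangency, remove a small disc around $p$ and use boundedness of $F$ in the crescent. The outer integral, including its prefactor, has modulus at most $2\eta p^l$. Set

$$a_j^0=-\frac1{2\pi i}\oint_\Gamma\Big(\frac{z-\beta}{p-\beta}\Big)^j\frac{F(z)}{z-u}\,dz.$$

These numbers are real by conjugation symmetry. They are Fourier coefficients of a function bounded by $C_\beta\eta^{-\kappa_p}$, so Bessel's inequality bounds their $\ell^2$ norm. Expanding $z^l=\{\beta+(z-\beta)\}^l$ gives $|\bar a^0(l)-u^l|\le2\eta p^l$. In particular, $|a_0^0-1|\le2\eta$. Dividing the sequence by $a_0^0\ge3/4$ proves the lemma. ∎

We will use the identity

$$\frac{\kappa_p}{2(1+\kappa_p)}=1-\frac p{2\beta}.\tag{7}$$

### D.2 Known HMM and infinite history

Fix an HMM and a function $|\tau|\le1/4$. Consider two models with $Y(0)=1/2$, in which $Y(1)$ is Bernoulli with mean $1/2\pm\tau(Z_0)$ given the chain and records. The Kullback–Leibler divergence between their samples is at most

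$$Cn\,\mathbb E\big[\mathbb E\{\tau(Z_0)\mid H\}^2\big].\tag{8}$$

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If the divergence is at most $C_0$, every estimator errs by at least half the distance between the two targets with probability at least $\exp(-C_0)/4$ in one of the models. It suffices to consider $T=\infty$.

**Proof of the lower bound in Theorem 4.2.**

*Parameters.* Since $g$ is not affine, there are a point $x^\circ$ and a vector $v$ with $x^\circ\pm v\in[0,1]^d$ and $\partial_v^2g(x^\circ)\ne0$. For large $n$, put

$$\epsilon=1/\log n,\qquad p=1-4\epsilon,\qquad N=\lceil\log n\rceil\ge k,\qquad \eta^{1+\kappa_p}=n^{-1/2}.$$

Apply Lemma D.1 with $u=0$. Define, in $L^2[0,2\pi]$,

$$\chi(\omega)=1+2\sum_{j\ge1}a_j\cos j\omega.$$

Its mean absolute value $\bar\chi$ satisfies $1\le\bar\chi\le C_1\eta^{-\kappa_p}$, where $C_1\ge1$ depends only on $\beta$.

Let $U$ be uniform on $[-1,1]$, and let $\mathsf L_j$ be the Legendre polynomials. Put

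$$J(y)=\tfrac12\sum_{j=0}^N(2j+1)\mathsf L_j''(0)\mathsf L_j(y).$$

Orthogonality gives $\mathbb E[J(U)U^i]=\mathbf 1\{i=2\}$ for $0\le i\le N$. On $[-1,1]$ we have $|\mathsf L_j|\le1$, and Legendre's equation gives $|\mathsf L_j''(0)|\le j(j+1)$. Hence $|J|\le(N+1)^4$ there.

*The model.* The state is $Z=(U,\omega,\phi)$. Under $\pi$ its coordinates are independent, $\omega$ has density $|\chi|/(2\pi\bar\chi)$, and $\phi$ is a uniform angle. At each step, the chain:

- stays put with probability $\beta$;
- replaces $\phi$ by $\phi+\omega$ with probability $p-\beta$;
- is redrawn from $\pi$ with probability $1-p$.

Each move preserves $\pi$. Let $O_t=x^\circ+S_tv$, where $S_t\in\{-1,1\}$ has conditional mean $s_t=\epsilon U_t\cos\phi_t$. Define

$$b=\frac{\eta^{\kappa_p}}{C_1(N+1)^4},\qquad \tau(Z)=\frac b4\,\bar\chi\,\operatorname{sgn}\{\chi(\omega)\}\,J(U).$$

Then $|\tau|\le1/4$.

*Separation.* Expand $g(x^\circ+\epsilon U\cos\phi\;v)$ in powers of $U$. Only the quadratic term survives integration against $J$, so

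$$\nu(g)=\pm\frac{b\epsilon^2}{16}\,\partial_v^2g(x^\circ).$$

By (7), $\eta^{\kappa_p}=n^{-\gamma}\exp(-2/\beta)$. The targets therefore differ by at least $cn^{-\gamma}(\log n)^{-6}$.

*Information.* Let $L\ge1$ be the time of the first redraw. Revealing $L$ can only increase (8). Given $L$, the records from day $L$ onward are independent of $(Z_0,S_0,\ldots,S_{L-1})$.

Given $L=l$, the density of $(S_0,\ldots,S_{l-1})$ relative to uniform signs is at least $(1-\epsilon)^l$. Expand the likelihood $\prod_{t<l}(1+S_ts_t)$ and apply Parseval's identity on the cube. This gives

$$\mathbb E\big[\mathbb E\{\tau(Z_0)\mid H,L\}^2\mid L=l\big]\le(1-\epsilon)^{-l}\sum_{E\subseteq\{0,\ldots,l-1\}}d_E^2,$$

where $d_E=\mathbb E[\tau(Z_0)\prod_{t\in E}s_t\mid L=l]$. There are three cases.

- If $|E|\le N$ and $|E|\ne2$, then $d_E=0$ by the choice of $J$.
- If $E=\{t,t+h\}$ with $h\ge1$, the number of rotations between the two days is binomial with parameters $h$ and $(p-\beta)/p$. Given $j$ rotations and $\omega$, the mean of $\cos\phi_t\cos\phi_{t+h}$ is $\frac12\cos j\omega$. Hence $d_E=b\epsilon^2\bar a(h)/(8p^h)$, and $|d_E|\le b\epsilon^2\eta$.
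- If $|E|>N$, then $|d_E|\le\epsilon^{|E|}$. These sets contribute at most $\sum_{i>N}\binom li\epsilon^{2i}\le\epsilon^N(1+\epsilon)^l$.

We have $\mathbb P(L=l)\le8\epsilon p^l$ and $p(1+\epsilon)/(1-\epsilon)\le1-2\epsilon$. Thus

$$\mathbb E\big[\mathbb E\{\tau(Z_0)\mid H\}^2\big]\le8\epsilon\sum_{l\ge1}(1-2\epsilon)^l\big(l^2\epsilon^4b^2\eta^2+\epsilon^N\big)\le C(b^2\eta^2+\epsilon^N)\le\frac Cn.$$

So (8) is bounded, and the two-point bound completes the proof. ∎

**Proof of optimality in Theorem 4.3.** Use one binary record coordinate. Let $Z=(1+\cos\Theta)/2$ with $\Theta$ a uniform angle, and let $O_t$ be Bernoulli with mean $Z_t$. The chain stays put with probability $\beta$ and is otherwise redrawn. For $k\ge2$, take $\tau(z)=\frac14\mathsf T_k(2z-1)$, where $\mathsf T_k$ is the Chebyshev polynomial.

Given the first redraw time $L$, the likelihood of the records before it is a polynomial of degree $L$ in $Z_0$. Orthogonality gives $\mathbb E[\tau(Z_0)\mid H,L]=0$ when $L<k$. Thus (8) is at most $Cn\beta^{k-1}$, which is bounded for $k=1+\lceil\log n/\log(1/\beta)\rceil$.

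The function $f(z)=z(1-z)\mathsf T_k(2z-1)/k$ is bounded by one. Using $\mathsf T_k'(\cos\Theta)=k\sin k\Theta/\sin\Theta$, we get $|f'|\le1/k+1/2\le1$. In the two models,

$$\nu(f)=\pm\frac1{16k}\,\mathbb E[\sin^2\Theta\cos^2k\Theta]=\pm\frac1{64k}.$$

Their bounded-Lipschitz distance is therefore at least $c/\log n$. ∎

### D.3 Alternatives near a finite HMM

**Proof of Theorem 4.4.** We first build a model with the same observed law and a different effect, which violates persistence. We then use Lemma D.1 to imitate it by a persistent model.

In this proof time runs forward over days $-T,\ldots,0$, and $P$ denotes the forward transition matrix. Its diagonal is unchanged. Relabel so that $s=2$ and $\tau_1\ne\tau_2$. Let $Q_v$ be the emission law in state $v$, and $G_v$ the law of $(Y(0),Y(1))$. Constants depend only on $M,B,\beta,\alpha$.

*Step 1: an exact twin.* Fix a small $b>0$. Independently flag each day spent in state 1 with probability $b$. Call the flagged state $*$, and keep the name 1 for the unflagged state. State $*$ emits $Q_2$, and state 1 now emits $(Q_1-bQ_2)/(1-b)$. Both have outcome law $G_1$.

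This model $M^*$ has the same observed law as $M$. For small $b$, exactly the states $2$ and $*$ have moods in $B$. Call these *inner* and the others *outer*. Then

$$\theta_B(M^*)=\frac{\pi_2\tau_2+b\pi_1\tau_1}{\pi_2+b\pi_1},\qquad|\theta_B(M^*)-\theta_B(M)|\ge cb.\tag{9}$$

The inner transition block, and the row of entry probabilities from an outer state $v$, are

$$\Lambda=\begin{pmatrix}P_{22}&bP_{21}\\P_{12}&bP_{11}\end{pmatrix},\qquad h_v=(P_{v2},\,bP_{v1}).$$

The eigenvalues of $\Lambda$ are $p=P_{22}+O(b)$ and $u=O(b)$. We have $u>0$, because $P_{11},P_{22}>1/2$ makes the determinant positive. At $b=0$ the eigenvalues are distinct, and $h_v$ is a left eigenvector for $P_{22}$. The spectral projections are smooth in $b$, so

$$h_v\Lambda^l=p^lh_v'+u^lh_v'',\qquad h_v'=(P_{v2},0)+O(b),\qquad h_v''=O(b).\tag{10}$$

For outer $w$, let the column $N_w$ give the probability, from each inner state, that $w$ is the next outer state visited. Then $\sum_wN_w=\mathbf 1$, and $(I-\Lambda)N_w$ is the column of one-step exit probabilities to $w$. For each outcome value $y$ in the common support, let $G(y)=(G_2(y),G_1(y))^\top$. The columns $\mathbf 1$, $N_w$ and $G(y)$ have entries in $[0,1]$, with first entries bounded away from zero.

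*Step 2: a persistent imitation.* Choose a small constant $c_0>0$, and define $\eta$ by $b\eta^{-\kappa_p}=c_0$. For sufficiently small $b$, Lemma D.1 applies to $p,u,\eta$. Put $\varrho=(p-\beta)/(1-\beta)$, which is bounded away from $0$ and $1$. Define row vectors

$$\xi_{v,j}=\varrho^j(h_v'+a_jh_v''),\qquad j\ge0.$$

Then $\xi_{v,0}=h_v$ and, uniformly in $j$,

$$\xi_{v,j}=\varrho^j\{(P_{v2},0)+O(c_0)\},\qquad \xi_{v,j}-\xi_{v,j+1}=\varrho^j\{(1-\varrho)(P_{v2},0)+O(c_0)\}.$$

Fix $c_0$ so that both vectors have positive products with all the columns in Step 1.

The model $M'$ keeps the outer states of $M^*$ and the transitions among them. Its inner states are pairs $(v,j)$. From outer $v$, it enters $(v,0)$ with probability $h_v\mathbf 1$. From $(v,j)$ it stays put with probability $\beta$. It moves to $(v,j+1)$, or to outer $w$, with respective probabilities

$$(1-\beta)\frac{\xi_{v,j+1}\mathbf 1}{\xi_{v,j}\mathbf 1},\qquad (1-\beta)\frac{(\xi_{v,j}-\xi_{v,j+1})N_w}{\xi_{v,j}\mathbf 1}.$$

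These are positive and sum to $1-\beta$. State $(v,j)$ emits $Q_2$ and has outcome probabilities $\xi_{v,j}G(y)/(\xi_{v,j}\mathbf 1)$. For small $b$, every staying probability is at least $\beta$. Sufficiency holds by construction.

*Step 3: comparing excursions.* Define

$$\bar\xi_v(l)=\sum_j\binom lj\beta^{l-j}(1-\beta)^j\xi_{v,j}=p^lh_v'+\bar a(l)h_v''.$$

By (10) and Lemma D.1,

$$\bar\xi_v(l)=h_v\Lambda^l+O(b\eta p^l).\tag{11}$$

Start $M'$ at outer $v$. The probability that the next $l+1$ days are inner and end at $(v,j)$ is $\binom lj\beta^{l-j}(1-\beta)^j\xi_{v,j}\mathbf 1$, because the transition ratios telescope. Summing over $j$, the probability of these $l+1$ inner days together with outcome $y$ on the last of them is

$$\bar\xi_v(l)G(y).$$

Their probability together with an exit to $w$ on the following day is

$$\{\bar\xi_v(l)-\bar\xi_v(l+1)\}N_w.$$

The corresponding probabilities in $M^*$ replace $\bar\xi_v(l)$ by $h_v\Lambda^l$. By (10), they are at least $cp^l$. By (11), each ratio between the two models is $1+O(b\eta)$, uniformly in $l$.

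Summing the exit probabilities over $l$ gives $h_vN_w$ in both models. The two chains watched only at outer states therefore have the same transition matrix. The mean time from $v$ to the next outer visit is $1+\sum_l\bar\xi_v(l)\mathbf 1$ in $M'$. It is finite and within a factor $1+O(b\eta)$ of its value in $M^*$. Hence $M'$ has a stationary law, and the stationary mass of each outer state agrees with that in $M^*$ up to the same factor. Started from this law, $M'$ belongs to $\mathcal M_\beta$.

*Step 4: comparing samples.* Record the state path from the last outer day at or before $-T$ through day $0$, replacing all inner states by a common symbol. Append $(Y(0),Y(1))$. In both models, the observed data are generated from this record by the same kernel.

The probability of a record is a product of a stationary mass, outer transition and outcome probabilities, and the excursion probabilities of Step 3. At most $T+2$ factors differ between the models. When $Tb\eta\le1$, the likelihood ratio is thus uniformly $1+O(Tb\eta)$. The divergence per unit is $O(T^2b^2\eta^2)$, and Pinsker's inequality gives

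$$\operatorname{TV}\big(\mathbb P_M^{\otimes n},\mathbb P_{M'}^{\otimes n}\big)\le C\sqrt n\,Tb\eta.\tag{12}$$

The same comparison with $T=0$ involves at most two factors, and gives $\theta_B(M')=\theta_B(M^*)+O(b\eta)$. Since $\eta\to0$ as $b\to0$, (9) yields $|\theta_B(M')-\theta_B(M)|\ge cb$ for small $b$.

By the definition of $\eta$ and (7),

$$b\eta\le Cb^{1+1/\kappa_p}\le C'b^{1/(2\gamma_s)}.$$

The last step uses $p=P_{22}+O(b)$ and boundedness of $b\log b$. Take $b=c_1(nT^2)^{-\gamma_s}$, with $c_1$ small enough that all the preceding conditions hold and (12) is at most $\alpha/2$.

*Step 5: finitely many states.* Set $\xi_{v,j}=0$ for $j>J$ and delete those states. This gives a finite model in $\mathcal M_\beta$. As $J\to\infty$, its excursion probabilities and mean excursion lengths converge to those of $M'$. Every record probability converges, so the record laws converge in total variation by Scheffé's lemma.

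For large $J$, this finite model has a sample law within $\alpha$ of that of $M$, and a value of $\theta_B$ at distance at least $cb/2$ from $\theta_B(M)$. An interval with coverage $1-\alpha$ in both models contains both values with $\mathbb P_M$-probability at least $1-3\alpha$. On that event its length is at least $c(nT^2)^{-\gamma_s}$. ∎
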